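# Supercoherification of nearly uniform Kolmogorov operators: Which spectra can be reached

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete superdecoherence maps many Lindblad operators onto the same Kolmogorov operator. We ask which spectra occur among them. We take the dimension $N$ large and the Kolmogorov operator nearly uniform, as it is when it comes from a typical Lindbladian. We prescribe all $N^2-1$ nonzero eigenvalues, closed under conjugation and with mean $-1$. Every such list within distance $(\pi/4-\varepsilon)/\ln N$ of $-1$ occurs exactly, and the constant $\pi/4$ is optimal. For generators $\Phi-\mathrm{id}$ with $\Phi$ a channel, the optimal radius is asymptotically $1/N$, the scale of the universal lemon. For these generators, positivity of the traces $\operatorname{Tr}\Phi^k$ is the only obstruction in a small disk of $N$-independent radius, up to a contraction of the list by a fixed factor arbitrarily close to one. In particular, a lemon-shaped density is compatible with Poissonian eigenvalue statistics.

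## I. Introduction

A Lindblad operator on an $N$-level system has about $N^4$ parameters, while a classical Markov generator has about $N^2$. Superdecoherence, introduced for generators by Tarnowski *et al.* [1], discards the difference. The reverse operation, supercoherification, extends the coherification of channels [2] and is far from unique.

The spectrum of a typical dissipative Lindbladian fills a lemon of size $1/N$ around $-1$ [3]. Ref. [1] found numerically that a random supercoherification restores this lemon, together with the complex spacing ratios [4] of the Ginibre class. It also asked whether coherification can change a generator from the chaotic type to the regular one. Behind both issues lies an inverse problem: which spectra are compatible with a given classical limit?

Later work has described further random ensembles [5] and established necessary conditions on Lindblad spectra, such as bounds on relaxation rates [6] and enclosing disks [7]. The closest sufficient conditions known to us are those of Wolf and Pérez-García [8]. They solved the inverse eigenvalue problem for qubit channels, and related the nonzero spectrum of a general channel to the Boyle–Handelman theorem [9]. That route enlarges the dimension by adding zero eigenvalues and does not prescribe the classical action. At fixed dimension, a direct norm estimate around the depolarizing channel gives arbitrary spectra in a disk of radius of order $N^{-2}$.

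Here we fix both the dimension, assumed large, and the classical generator, assumed nearly uniform. We determine the largest disk in which every conjugation-symmetric spectrum with mean $-1$ occurs. Its radius is asymptotically $\pi/(4\ln N)$ for general Lindbladians and $1/N$ for those generated by a channel. In the second case we also describe, up to a small contraction, which spectra occur in a disk of constant radius.

The construction uses three familiar ideas: the triangular form of Lindbladians without gain [10], pole placement by feedback [11], and the sensitivity of long Jordan chains [12]. A related fragility of Lindbladian level statistics is discussed in Ref. [13].

Section II introduces the notation, and Section III states the results and proves the obstructions. Section IV turns a few matching power sums into an exact spectrum. Section V imposes the classical limit, and Section VI concludes. The Appendixes match the power sums and complete the proofs.

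## II. Setting the scene

Let $f_1,\dots,f_N$ be the basis in which superdecoherence acts, and let $P_x=|f_x\rangle\langle f_x|$. A Lindblad operator has the form
$$\mathcal L(\rho)=-i[H,\rho]+\Phi(\rho)-\tfrac12\{\Phi^\ddagger(\mathbb 1),\rho\},$$
with $\Phi$ completely positive (CP) and $\Phi^\ddagger$ its dual. Complete superdecoherence gives the Kolmogorov operator
$$\mathcal K_{xy}=\operatorname{Tr}[P_x\mathcal L(P_y)].$$
We then call $\mathcal L$ a *coherification* of $\mathcal K$. It is *channel-generated* if $\mathcal L=\Phi-\mathrm{id}$ for a channel $\Phi$.

We call $\mathcal K$ *$\eta$-uniform* if
$$|\mathcal K_{xy}+\delta_{xy}-1/N|\le\eta/N\quad\text{for all }x,y.$$
The superdecohered random Lindbladians of Ref. [1] have this property. Their rates are $N\xi_{xy}/\sum\xi_{x'y'}$, with independent Gamma variables $\xi_{xy}$ of shape $N^2$. Bernstein's inequality, applied to the entries and to the column sums, gives $\eta=O(\sqrt{\ln N/N})$ with probability tending to one.

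A *list* is a multiset $\lambda_1,\dots,\lambda_{N^2-1}$ closed under complex conjugation. We write $s_k=\sum_j\lambda_j^k$ and call the list *centered* if $s_1=0$. A generator *realizes* the list if its eigenvalues, with algebraic multiplicity, are $0$ and $\ell_j=-1+\lambda_j$.

A CP map with Kraus operators $K_\alpha$ has superoperator trace $\sum_\alpha|\operatorname{Tr}K_\alpha|^2\ge0$. Applying this to $e^{t\mathcal L}$, every realizable list satisfies
$$1+e^{-t}\sum_je^{t\lambda_j}\ge0\qquad(t\ge0).\tag{1}$$
In the channel-generated case, applying it to $\Phi^k$ gives
$$s_k\ge-1\qquad(k\ge1).\tag{2}$$

Let $\mathcal D(\rho)=(\operatorname{Tr}\rho)\mathbb 1/N$. For a Hermiticity-preserving map $\Lambda$, let $\|\Lambda\|_*$ be the least $c$ for which both $c\mathcal D\pm\Lambda$ are CP. It equals $N$ times the operator norm of the Choi matrix of $\Lambda$.

## III. Spectra of coherified generators

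### A. General Lindblad operators

**Theorem 1.** For each $0<\varepsilon<\pi/4$ there are $\eta>0$ and $N_0$ such that the following hold for $N\ge N_0$.

(a) If $\mathcal K$ is $\eta$-uniform, every centered list with $|\lambda_j|\le(\pi/4-\varepsilon)/\ln N$ is realized by a coherification of $\mathcal K$.

(b) Some centered list with $|\lambda_j|\le(\pi/4+\varepsilon)/\ln N$ is realized by no Lindblad operator.

For (b), put $y=(\pi/4+\varepsilon)/\ln N$. Take equally many copies of $iy$ and $-iy$, and one zero if parity requires it. At $t=(\pi/2+\varepsilon)/y$, the left side of Eq. (1) is at most
$$2-(N^2-2)e^{-t}\sin\varepsilon.$$
Since $t/\ln N$ is a constant smaller than $2$, this tends to $-\infty$. Part (a) is proved in Appendix B.

### B. Channel-generated operators

**Theorem 2.** For each $\theta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\mathcal K$ is $c$-uniform, every centered list satisfying
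$$|\lambda_j|\le c,\qquad s_k\ge-\theta^k\quad(k\ge1)$$
is realized by a channel-generated coherification of $\mathcal K$.

Thus a small centered list obeying the necessary condition (2) becomes realizable after multiplication by $\theta$. If the classical action is left free, neither centering nor a fixed margin is needed.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for large $N$, every list with $|\lambda_j|\le c_0$ and $s_k\ge-1+1/N$ for all $k\ge1$ forms, together with $1$, the spectrum of a channel on an $N$-level system.

Both theorems are proved in Appendix A. The analogue of Theorem 3 for stochastic matrices of order $N^2$ is false. Lemma 6 below gives admissible lists with $s_1$ of order $N^2$ and $s_2=0$. These violate the inequality $(\operatorname{Tr}T)^2\le N^2\operatorname{Tr}T^2$, valid for nonnegative matrices of that order [14].

### C. Consequences at the scale of the lemon

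Let $\mathcal K_N$ be $\eta_N$-uniform with $\eta_N\to0$, and consider its channel-generated coherifications.

*Optimal radius.* For fixed $\theta<1$, Theorem 2 realizes every centered list with $|\lambda_j|\le\theta/N$, since then $|s_k|\le\theta^k$ for $k\ge2$. A list made of the values $\pm i(1+\varepsilon)/N$, with at most one zero, violates Eq. (2) at $k=2$. The optimal radius is therefore asymptotically $1/N$.

*Possible shapes.* Let $\nu$ be a compactly supported, conjugation-symmetric probability measure with mean zero. The rescaled eigenvalues $N(\ell_j+1)$ can be made uniformly bounded, with limiting distribution $\nu$, if and only if
$$\int(\operatorname{Im}z)^2\,d\nu\le1+\int(\operatorname{Re}z)^2\,d\nu.\tag{3}$$

Indeed, $s_2\to\int z^2d\nu$, so Eq. (2) gives necessity. Conversely, take bounded centered lists $z_j$ with limiting distribution $\nu$, and set $\lambda_j=z_j/N$. For large $N$ we have $|s_k|\le N^2(C/N)^k\le\theta^k$ for all $k\ge3$. If Eq. (3) is strict, Theorem 2 applies with $\theta$ close to one. The case of equality follows by contracting $\nu$ and taking a diagonal sequence.

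*Spacing statistics.* The lemon has $\int z^2d\nu=1/2$. Draw independent points from its upper half, add their conjugates and a zero if needed, and subtract the mean. After division by $N$, this list is realized exactly with probability tending to one. The resulting generator has the lemon density, but away from the real axis its spacing ratios are those of independent points. A regular coherification of a typical superdecohered generator therefore exists, which answers the existence form of the question in Ref. [1].

## IV. Cascades: from power sums to spectra

### A. The cascade

We work in the Fourier-conjugate basis, $\langle j|f_x\rangle=\omega^{jx}/\sqrt N$ with $\omega=e^{2\pi i/N}$, and write $E_{jl}=|j\rangle\langle l|$. Define the unitary
$$U|j\rangle=q_j|j+1\rangle,\qquad q_j=e^{i\pi j(j+N)/N},$$
with indices modulo $N$. The nontrivial cyclic autocorrelations of $q_j$ are vanishing geometric sums [15]. Hence
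$$\Big|\sum_{j=1}^Nq_j\omega^{jx}\Big|=\sqrt N\quad\text{for every integer }x.\tag{4}$$

Fix $0<2\kappa<r<1$. A *cascade* consists of diagonal matrices $A=\operatorname{diag}(a_j)$ and $B=\operatorname{diag}(b_j)$, and a set $S\subset[N/4,3N/4]$ of at most $N/\ln^2N$ sites, subject to two conditions.

1. We have $a_N=0$ and $b_N=1$. For $j<N$ we have $(a_j,b_j)=(a_{N-j},b_{N-j})$. If $N$ is even, $a_{N/2}=b_{N/2}=0$.
2. For $j<N$ we have $a_jb_j=0$, $|a_j|\le r/2$ and $|b_j|\le r$. If also $j\notin S$, then $|a_j|,|b_j|\le\kappa$.

Put $d_{jl}=a_j+\bar a_l+b_j\bar b_l$. For $(j,l)\ne(N,N)$ we have $|d_{jl}|\le r$, and $|d_{jl}|\le2\kappa$ if moreover $j,l\notin S$. Let $I=\{1,\dots,N-2\}\setminus S$, and set
$$J=\sqrt{1-2\kappa}\;U\sum_{j\in I}E_{jj},\qquad g_j=1-d_{jj}-(1-2\kappa)\mathbf 1_{j\in I}.$$
Then $0\le g_j\le2$, and $g_j\le4\kappa$ on $I$. The map
$$\Psi(\rho)=A\rho+\rho A^\dagger+B\rho B^\dagger+J\rho J^\dagger+\sum_{j<N}g_j\rho_{jj}E_{j+1,j+1}\tag{5}$$
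preserves the trace, and it is CP apart from its first two terms. It sends $E_{jl}$ to $d_{jl}E_{jl}$ plus a multiple of $E_{j+1,l+1}$, so its eigenvalues are the $d_{jl}$.

Let $m=\lceil\ln^2N\rceil$. The cascade *matches* a list $\mu$ if $|\mu_j|\le r$ and
$$\sum_{j,l}d_{jl}^k=1+\sum_j\mu_j^k\qquad(1\le k\le m).$$
For each pair $(j,l)$, one of $a_j+\bar a_l$ and $b_j\bar b_l$ vanishes. The matching equations therefore read
$$\frac{d^k}{dt^k}\big|\operatorname{Tr}e^{tA}\big|^2\Big|_{t=0}+|\operatorname{Tr}B^k|^2=1+\sum_j\mu_j^k.\tag{6}$$

### B. Placing the eigenvalues

These $m$ equations suffice to control all $N^2-1$ eigenvalues.

**Proposition 4.** Let $\kappa$ be sufficiently small in terms of $r$, and let $N$ be large. If a cascade matches $\mu$, there is a Hermiticity-preserving map $\mathcal F$ with traceless range and $\|\mathcal F\|_*\le N^{-6}$ such that $\Psi+\mathcal F$ has spectrum $1,\mu_1,\dots,\mu_{N^2-1}$.

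*Proof.* Fix radii $r<r_0<r_1<r_2<1$. Take $\kappa$ so small that
$$\frac{r_2+2\kappa}{1-2\kappa}<1,\qquad\frac{r_1+2\kappa}{r_2-2\kappa}<1.\tag{7}$$

*Step 1: three chains.* List the units $E_{jl}$ with $j<l<N$ by increasing $l-j$, and within each superdiagonal by increasing $j$. Append $E_{jN}$ for $j\le N/2$ and $E_{Nj}$ for $N/2<j<N$. Call the resulting sequence $e_1,\dots,e_n$, where $n=N(N-1)/2$, and call its span $W$.

The traceless matrices split into $\Psi$-invariant spaces $W\oplus W^\dagger\oplus V$. Here $V$ has the basis $e'_j=E_{jj}-E_{NN}$, $j<N$, and
$$\Psi e'_j=d_{jj}e'_j+(1-d_{jj})e'_{j+1},\qquad e'_N=0.$$

Let $u$ and $v$ be the characteristic polynomials on $W$ and $V$. Clearly $v$ is real. So is $u$: for $j,l<N$, condition 1 gives $d_{N-l,N-j}=\bar d_{jl}$ and $d_{N,N-j}=\bar d_{jN}$. The characteristic polynomial on $W^\dagger$ is then also $u$.

Call $e_k=E_{jl}$ *good* if $j,l\in I$. In this case $\Psi$ links it to $e_{k+1}$ with a weight of modulus $1-2\kappa$. Every other $e_k$ is an eigenvector, and for $k<n$ we add a link $e_k\mapsto N^{-10}e_{k+1}$. We add the adjoint links on $W^\dagger$. The modified map $\Psi_0$ has the same characteristic polynomials, and on $W$ it has the form
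$$\Psi_0e_k=d_ke_k+w_ke_{k+1},\qquad e_{n+1}=0.$$
Consequently $e_k=\pi_k(\Psi_0)e_1$, where $\pi_k(z)=\prod_{i<k}(z-d_i)/w_i$.

We claim that
$$|\pi_k(z)|\le1\qquad(|z|=r_2).\tag{8}$$
A good element contributes at most the first ratio in Eq. (7), and any other contributes at most $2N^{10}$. The first $N/5$ elements are good.

For larger $k$, the first $k$ elements meet $O(k/N)$ superdiagonals, each containing at most $2|S|+1$ bad elements. The $N-1$ appended elements appear only when $k$ is of order $N^2$. Thus $O(k/\ln^2N)$ of the first $k$ elements are bad, and
$$\ln|\pi_k|\le-ck+O(k/\ln N)$$
for some $c>0$. This proves Eq. (8). The same bound holds for the chain in $V$, where the bad elements are those with $j\in S$ and their weights are at least $1-r$.

*Step 2: feedback.* Let $R(z)=(z-\Psi_0)^{-1}$. The coordinates of $R(z)e_1$ are
$$\frac{w_1\cdots w_{k-1}}{(z-d_1)\cdots(z-d_k)},\qquad1\le k\le n.$$
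They form a basis of the rational functions $Q/u$ with $\deg Q<n$. Each such function therefore equals $\chi(R(z)e_1)$ for a linear functional $\chi$ on $W$. By Eq. (8),
$$|\chi(e_k)|=\Big|\frac1{2\pi i}\oint_{|z|=r_2}\pi_k\frac Qu\,dz\Big|\le\max_{|z|=r_2}\Big|\frac Qu\Big|.\tag{9}$$
The same statement holds on $V$.

Take the Hermitian matrices $y_1=e_1+e_1^\dagger$, $y_2=i(e_1-e_1^\dagger)$ and $y_3=e'_1$. Let $Q_1,Q_2,Q_3$ be real polynomials of degrees less than $n$, $n$ and $N-1$. Define $\chi$ on $W$ by the function $(Q_1-iQ_2)/(2u)$, on $V$ by $Q_3/v$, and on $W^\dagger$ by $\chi(X^\dagger)=\overline{\chi(X)}$. Then $\chi$ is real on Hermitian matrices, and
$$\big(\chi(Ry_1),\chi(Ry_2),\chi(Ry_3)\big)=(Q_1/u,\;Q_2/u,\;Q_3/v).$$

Put $\tau=\max_{|z|\le r_1}|u|$. Let $\chi_1,\chi_2,\chi_3$ correspond to the triples $(Q_1,Q_2,Q_3)$, $(-\tau,0,0)$ and $(0,-\tau,0)$. By the matrix determinant lemma, $\Psi_0-\sum_\alpha y_\alpha\chi_\alpha$ has, on traceless matrices, the characteristic polynomial
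$$\det\begin{pmatrix}u+Q_1&Q_2&Q_3\\-\tau&u&0\\0&-\tau&v\end{pmatrix}=u^2v+Q_1uv+\tau Q_2v+\tau^2Q_3.$$
By division with remainder, we choose the $Q_\alpha$ so that this equals $P(z)=\prod_j(z-\mu_j)$.

*Step 3: size of the feedback.* The first $m$ power sums of the roots of $P$ and $u^2v$ agree, and all these roots have modulus at most $r$. Expanding the logarithm gives
$$G_0:=\frac P{u^2v}-1=O\big(N^2(r/r_0)^m\big)=O(N^{-20})\qquad(|z|\ge r_0).$$

The function $G_1=G_0u-Q_1$ is the part of $G_0u$ that vanishes at infinity. Cauchy's formula on $|z|=r_0$ gives $G_1=O(\tau N^{-20})$ for $|z|\ge r_1$. Likewise, $G_2=G_1u-\tau Q_2$ is the part of $G_1u$ that vanishes at infinity, so $G_2=O(\tau^2N^{-20})$ for $|z|\ge r_2$.

All but $o(N^2)$ roots of $u$ have modulus at most $2\kappa$, and the others have modulus at most $r$. The second ratio in Eq. (7) therefore gives $\tau/|u|\le e^{-cN^2}$ on $|z|=r_2$. On this circle the functions
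$$\frac{Q_1}u=G_0-\frac{G_1}u,\qquad\frac{Q_2}u=\frac{G_1}\tau-\frac{G_2}{\tau u},\qquad\frac{Q_3}v=\frac{G_2}{\tau^2},\qquad\frac\tau u$$
are all $O(N^{-20})$. By Eq. (9), so are the values of the $\chi_\alpha$ on our basis.

Let $\mathcal F$ consist of the added links and the feedback, with $\mathcal F(E_{NN})=0$. Its matrix elements are $O(N^{-10})$, so $\|\mathcal F\|_*=O(N^{-7})$. The remaining eigenvalue is $1$, because $\Psi+\mathcal F$ preserves the trace. ∎

## V. Supercoherification: imposing the classical limit

Call a cascade *flat* if $\operatorname{Re}\operatorname{Tr}A=0$ and, for every integer $x$,
$$\Big|\sum_{j<N}b_j\omega^{jx}\Big|\le\kappa\sqrt N,\qquad\Big|\sum_{j\in S}q_j\omega^{jx}\Big|\le\kappa\sqrt N.\tag{10}$$
A flat cascade has nearly uniform classical action. We correct the remaining error by a similarity transformation, which leaves the spectrum unchanged.

**Proposition 5.** Fix $r,\theta\in(0,1)$. Let $\kappa$ be sufficiently small in terms of $r$ and $\theta$, and let $N$ be large. Suppose that a flat cascade matches $\mu$ and that $\mathcal K$ is $\kappa$-uniform. Then a coherification of $\mathcal K$ realizes the list $\theta\mu$. If $A=0$, it is channel-generated.

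*Proof.* Constants in this proof depend only on $\theta$. Let $Z$ be traceless and diagonal in the basis $|j\rangle$, with entries $\pm1$ and at most one zero. Put $\sigma=(\mathbb 1+Z/2)/N$ and
$$\Phi_1(\rho)=\theta(\Psi+\mathcal F)(\rho)+(1-\theta)\sigma\operatorname{Tr}\rho.$$
This map preserves the trace and has spectrum $1,\theta\mu_j$.

Let $\Pi(\rho)=\sum_xP_x\rho P_x$ and $\Pi^\perp=\mathrm{id}-\Pi$. We identify a real matrix $T$ with the map $\rho\mapsto\sum_{x,y}T_{xy}\operatorname{Tr}(P_y\rho)P_x$. Then $\|T\|_*=N\max|T_{xy}|$.

Consider the contributions of the terms in Eq. (5) to $\operatorname{Tr}[P_x\Psi(P_y)]$:

- The $A$ terms give $2\delta_{xy}\operatorname{Re}\operatorname{Tr}A/N=0$.
- The $J$ term gives $(1+O(\kappa))/N$, by Eqs. (4) and (10).
- The $B$ term gives $O(\kappa/N)$, by Eq. (10).
- The last term gives $\sum_jg_j/N^2=O(\kappa/N)$.

Since $\Pi\sigma=\mathbb 1/N$, the matrix $\Delta=\mathcal K+\Pi-\Pi\Phi_1\Pi$ satisfies $\|\Delta\|_*=O(\kappa)$. Its column sums vanish.

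The vectors $Af_y$, $Bf_y$ and $(J-U)f_y$ have norm $O(\kappa)$. Hence, with error measured in trace norm,
$$\Pi^\perp\Phi_1(P_y)=\theta\Big(UP_yU^\dagger-\frac{\mathbb 1}N\Big)+\frac{1-\theta}{2N}Z+O(\kappa).\tag{11}$$
Define
$$\mathcal G(\rho)=\frac1\theta\Pi(U^\dagger\rho U)+\frac{2\operatorname{Tr}(Z\rho)}{(1-\theta)\operatorname{Tr}Z^2}\,\mathbb 1.$$
The matrix $U^\dagger ZU$ is again traceless and diagonal in the basis $|j\rangle$, so $\Pi(U^\dagger ZU)=0$. It follows that $\mathcal G$ sends the main term of Eq. (11) exactly to $P_y$.

The map $\mathcal G$ is bounded in trace norm. Thus the matrix $\mathcal M=\mathcal G\Pi^\perp\Phi_1\Pi$ differs from the identity by $O(\kappa)$ in the $\ell^1\to\ell^1$ norm. For small $\kappa$ it is invertible, and $\|\Delta\mathcal M^{-1}\|_*=O(\kappa)$. Set
$$Y=\Delta\mathcal M^{-1}\mathcal G\Pi^\perp,\qquad\Phi=(\mathrm{id}+Y)\Phi_1(\mathrm{id}-Y).$$

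Since $Y^2=0$, the map $\Phi$ is similar to $\Phi_1$. It preserves Hermiticity, and it preserves the trace because $Y$ has traceless range. From $Y\Pi=0$ and $Y\Phi_1\Pi=\Delta$ we obtain $\Pi\Phi\Pi=\mathcal K+\Pi$.

It remains to check positivity. For a CP map $\Xi$, the definition of $\|\cdot\|_*$ gives
$$\|\Xi\Lambda\|_*\le\|\Xi(\mathbb 1)\|\,\|\Lambda\|_*,\qquad\|\Lambda\Xi\|_*\le\|\Xi^\ddagger(\mathbb 1)\|\,\|\Lambda\|_*.$$
Each of $\Pi^\perp$, $\mathcal G$ and $\Phi_1$ is a difference of CP maps for which both factors are bounded. For the $A$ terms, use
$$2(A\rho+\rho A^\dagger)=(\mathbb 1+A)\rho(\mathbb 1+A)^\dagger-(\mathbb 1-A)\rho(\mathbb 1-A)^\dagger.$$
Any $\Lambda$ with $\|\Lambda\|_*\le1$ also has such a decomposition, namely $(\Lambda+\mathcal D)-\mathcal D$. We conclude that $\|Y\|_*=O(\kappa)$, and then that $\|\Phi-\Phi_1\|_*=O(\kappa)$.

Since $\sigma\ge\mathbb 1/(2N)$, the map $\Phi-\theta\Psi$ is CP for small $\kappa$. Therefore $\mathcal L=\Phi-\mathrm{id}$ is a CP map plus $\rho\mapsto A'\rho+\rho A'^\dagger$, with $A'=\theta A-\mathbb 1/2$. It annihilates the trace, so it is a Lindblad operator, and its classical limit is $\mathcal K$. If $A=0$, then $\Phi$ is a channel. ∎

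## VI. Conclusions

For large $N$, a nearly uniform classical limit leaves a centered Lindblad spectrum completely free up to the radius $(\pi/4-o(1))/\ln N$. The lemon and the Ginibre statistics found in Ref. [1] thus depend on how the coherification is sampled. For channel-generated operators, Eq. (3) is the only restriction on a centered, bounded limiting shape at the scale of the lemon.

The operators constructed here are strongly nonnormal, and they do not contradict statements about typical generators. We have not required the Hamiltonian part in the Gorini–Kossakowski–Sudarshan form to vanish. Our theorems also do not cover the exponentially distributed rates of Section IV of Ref. [1], which are not nearly uniform. The optimal radii in these two settings remain to be found.

## Appendix A: Power sums and channels

**Lemma 6.** Let $0<\delta<\delta'$. There is $c_1>0$, depending only on $\delta/\delta'$, with the following property. If $n\ge1/c_1$ and
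$$\sum_{k=1}^n\frac{|\beta_k|}{k\delta^k}\le c_1n,$$
then there are $z_1,\dots,z_n$ with $|z_j|\le\delta'$ and $\sum_jz_j^k=\beta_k$ for $1\le k\le n$. For real $\beta_k$, they are closed under conjugation.

*Proof.* The function $F(x)=\exp(-\sum_{k\le n}\beta_kx^k/k)$ satisfies $e^{-c_1n}\le|F|\le e^{c_1n}$ on $|x|\le1/\delta$. Put $q=\delta/\delta'$. On $|x|\le1/\delta'$, it differs from its Taylor polynomial of degree $n$ by at most $e^{c_1n}q^{n+1}/(1-q)$. For small $c_1$ this is less than $e^{-c_1n}$.

The polynomial therefore has no zeros in that disk, and it equals $\prod_{j\le n}(1-z_jx)$ with $|z_j|\le\delta'$. Comparing logarithms up to order $n$ gives the power sums. For real $\beta_k$ the polynomial is real. ∎

Below we specify cascades only on the sites $1\le j\le h=\lfloor(N-1)/2\rfloor$, since condition 1 determines the rest.

For Theorems 2 and 3 take $r=1/2$, $A=0$, $S=\varnothing$ and $\mu_j=\lambda_j/\theta$. Equation (6) holds provided that
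$$\sum_{j\le h}b_j^k=\frac{\beta_k}2\quad(k\le m),\qquad\beta_k=\sqrt{1+s_k/\theta^k}-1.\tag{A1}$$
Since $|\sqrt{1+x}-1|\le\sqrt{|x|}$ for $x\ge-1$, we have
$$|\beta_k|\le N\gamma^k,\qquad\gamma=\max_j|\mu_j|^{1/2}.$$
If $\gamma=0$, take $b_j=0$ for $j<N$.

*Proof of Theorem 3.* Fix $\kappa$ as in Proposition 4 and put $\theta=1-N^{-2}$. For $k\le N$ we have $\theta^k\ge1-1/N$, so $\beta_k$ is real. If $c_0$ is small, Lemma 6 with radii $\kappa/2$ and $\kappa$ solves Eq. (A1). The map $\theta(\Psi+\mathcal F)+(1-\theta)\mathcal D$ has the required spectrum. It is a channel because $\Psi$ is one and $\|\mathcal F\|_*\le1-\theta$. ∎

For Theorem 2 the cascade must also be flat. We use van der Corput's second-derivative estimate [16, Theorem 2.2] in the following form. For real $x$, real $|l|\ge1/2$, and $j$ ranging over any subinterval of $[1,N]$,
$$\Big|\sum_je^{2\pi ilj^2/N+ixj}\Big|\le C\sqrt{|l|N}.\tag{A2}$$

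*Proof of Theorem 2.* Fix $\kappa$ as in Proposition 5. Put $\delta=10\gamma$ and $n=h-\lceil\sqrt N\rceil$. The function
$$w(\varphi)=1+\sum_{k\ge1}\frac{\beta_k}{n\delta^k}\cos k\varphi$$
lies between $2/3$ and $4/3$, and its derivative is bounded by an absolute constant. Define $\varphi(\vartheta)$ by $\int_0^{\varphi(\vartheta)}w=\vartheta$, and set
$$b_j=\delta\exp\big[i\varphi(2\pi j^2/N)\big]\qquad(j\le n).$$

The periodic function $e^{ik\varphi(\vartheta)}$ has mean $\beta_k/(2n\delta^k)$ and second derivative $O(k^2)$. By Parseval and Cauchy–Schwarz, its Fourier coefficients $c_l$ satisfy $\sum_{l\ne0}|c_l|\sqrt{|l|}=O(k^2)$. Equation (A2) now gives, uniformly in real $x$,
$$\sum_{j\le n}b_j^ke^{ixj}=\frac{\beta_k}{2n}\sum_{j\le n}e^{ixj}+O(k^2\delta^k\sqrt N).\tag{A3}$$

At $x=0$ this is Eq. (A1), up to an error $O(k^2\delta^k\sqrt N)$. We cancel the error for all $k\le m$ on the remaining $\lceil\sqrt N\rceil$ sites. Lemma 6 does so with radii $C_1\delta$ and $2C_1\delta$, where $C_1$ is a large absolute constant.

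The list is centered, so $\beta_1=0$. Equation (A3) with $k=1$, and the trivial bound on the remaining sites, show that the first sum in Eq. (10) is $O(\delta\sqrt N)$. Also $|b_j|=O(\delta)$ for $j<N$, and $\delta\le10\sqrt{c/\theta}$. For small $c\le\kappa$ we therefore have a flat cascade that matches $\mu$, and Proposition 5 applies. ∎

## Appendix B: The logarithmic radius

We prove Theorem 1(a). Choose $\theta<1$ so that $\mu_j=\lambda_j/\theta$ satisfies $|\mu_j|\le(\pi/4-\varepsilon/2)/\ln N$. Choose $0<\gamma\le1/2$ with
$$(2+4\gamma)(\pi/4-\varepsilon/2)<\pi/2.$$
Put $r'=e^{-\gamma/4}>4/5$, fix $r\in(r',1)$, and take $\eta=\kappa$ as in Proposition 5. Let $L=\lceil(1+\gamma)\ln N\rceil$.

*Step 1: a factorization.* Let $F(x)$ be the Taylor polynomial of degree $2L-1$ of
$$N^{-2}\Big(1+\sum_je^{2Lx\mu_j}\Big).$$
It is real, with $F(0)=1$ and $F'(0)=0$. On $|x|\le1+\gamma/2$, the moduli of all exponents are bounded by a constant smaller than $\pi/2$. Hence, for large $N$, $F$ is bounded there and $\operatorname{Re}F$ is bounded below by a positive constant. This is where the value $\pi/4$ enters.

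The function $f=\sqrt F+ix^L$ is analytic in that disk. On the annulus $1+\gamma/4\le|x|\le1+\gamma/2$ we have $f/(ix^L)=1+o(1)$. Split its logarithm as $H_++H_-$, where $H_+$ contains the nonnegative Laurent powers. Cauchy's formula gives $H_+=o(1)$ on the unit disk.

The two sides of the identity
$$fe^{-H_+}=ix^Le^{H_-}$$
extend analytically inward and outward, respectively. Together they define a polynomial of degree $L$, whose zeros are exactly the zeros of $f$ in the disk. Normalize it to $p(x)=\sum_kp_kx^k$ with $p_0=1$. It is bounded on the unit circle, so $|p_k|\le C$.

Let a bar denote conjugation of coefficients. We have $f\bar f=F+x^{2L}$, a polynomial of degree $2L$. It shares its $2L$ zeros and its value at the origin with $p\bar p$. Therefore
$$p\bar p=F+x^{2L}.\tag{B1}$$

*Step 2: the set $S$.* Include each integer in $[N/4,h]$ in a set $S_0$ independently with probability $1/\ln^2N$, and put $S=S_0\cup(N-S_0)$. By Eq. (A2), the second sum in Eq. (10) has mean $o(\sqrt N)$. By Bernstein's inequality, its deviations are $O(\sqrt{N/\ln N})$ for all $N$ frequencies, with probability tending to one. We fix an outcome for which this holds and
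$$\frac N{5\ln^2N}\le|S_0|\le\frac N{2\ln^2N}.$$
Reserve $m$ sites of $S_0$ for $B$, and set $a_j=0$ there.

*Step 3: the matrix $A$.* Put $\alpha_k=k!\,p_k/(2L)^k$, so that $\alpha_k=0$ for $k>L$. Stirling's formula gives
$$|\alpha_k|\le C\sqrt k\,\Big(\frac k{2eL}\Big)^k.$$
Since $5<2e$, it follows that, for some $c>0$,
$$\sum_{1\le k\le\kappa L}\frac{|\alpha_k|}{k(\kappa/2)^k}=o(1),\qquad\sum_{\kappa L<k\le L}\frac{|\alpha_k|}{k(1/5)^k}=O(N^{-c}).$$

We apply Lemma 6 twice.

- On $\{1,\dots,h\}\setminus S_0$, choose $|a_j|\le\kappa$ with power sums $N\alpha_k/2$ for $k\le\kappa L$, and zero for $\kappa L<k\le m$.
- On the unreserved sites of $S_0$, choose $|a_j|\le2/5$ with power sums zero for $k\le\kappa L$, and $N\alpha_k/2$ for $\kappa L<k\le m$.

After reflection, $\operatorname{Tr}A^k=N\alpha_k$ for $k\le m$. Thus $\operatorname{Tr}e^{tA}=Np(t/2L)+O(t^{m+1})$. Equation (B1) also gives $2\operatorname{Re}p_1=F'(0)=0$, so $\operatorname{Re}\operatorname{Tr}A=0$.

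*Step 4: the matrix $B$.* For $1\le k\le m$, consider the remaining errors
$$\epsilon_k=\sum_j\mu_j^k-\frac{d^k}{dt^k}\big|\operatorname{Tr}e^{tA}\big|^2\Big|_{t=0}.$$
By Eq. (B1), they vanish for $k<2L$. For $k\ge2L$, the first term has modulus at most $N^2(\ln N)^{-k}\le r'^k/2$. The derivative vanishes for $k>2L$, and at $k=2L$ it equals
$$N^2\frac{(2L)!}{(2L)^{2L}}\le e\sqrt{2L}\;e^{-2L\gamma/(1+\gamma)}\le\tfrac12r'^{\,2L}.$$
Hence $|\epsilon_k|\le r'^k$, and the real numbers $\beta_k=\sqrt{1+\epsilon_k}-1$ obey the same bound.

By Lemma 6 with radii $r'$ and $r$, the $m$ reserved sites can be given values $|b_j|\le r$ with power sums $\beta_k/2$. Set $b_j=0$ at the other sites $j\le h$. Then $|\operatorname{Tr}B^k|^2=1+\epsilon_k$, which is Eq. (6).

The first sum in Eq. (10) is at most $2m$ in modulus. The cascade is therefore flat and matches $\mu$, and Proposition 5 completes the proof. ∎
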